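# Neural Estimation of Entropic Multimarginal Optimal Transport at the Max-Flow Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic multimarginal optimal transport (EMOT) compares $k$ distributions through a cost that is often a sum over the edges of a graph. Tsur, Goldfeld, Greenewald and Permuter stated a neural estimation bound that is governed by the largest marginal dimension $d$ and grows as $k^{d+6}$ on dense graphs. They conjectured that the second largest dimension suffices. We show that the governing dimension is the largest flow $d_\star$ between two vertices of the cost graph, with the marginal dimensions as vertex capacities. It is at most the second largest dimension and can be far smaller. For smooth costs, maximum degree $\Delta$, regularization $\epsilon\le\Delta$ and $d_\star\ge5$, shallow ReLU networks attain error $O(k\Delta\min\{n^{-2/d_\star},(\epsilon/\Delta)^{1-d_\star/4}n^{-1/2}\})$ from $n$ samples per marginal. Minimax lower bounds, tight up to logarithms, show that $d_\star$ is the right dimension for every graph and that the optimal exponent of $k$ for the full cost is $\max\{2,1+d/4\}$. Our estimator recombines samples across marginals. We prove that the original estimator, which does not, has exact rate $n^{-1/k}$ when constants are required to be polynomial in $1/\epsilon$.

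## 1 Introduction

Optimal transport (OT) compares two distributions by finding their cheapest coupling. Barycenters, multiview learning and multi-domain matching call for coupling many distributions at once. Given $\boldsymbol\mu=(\mu_1,\dots,\mu_k)$, a cost $c$ and $\epsilon>0$, the EMOT cost is
$$
\mathsf M(\boldsymbol\mu)=\inf_{\pi\in\Pi(\boldsymbol\mu)}\int c\,d\pi+\epsilon\,\mathsf{KL}(\pi\,\|\otimes_i\mu_i),\tag{1}
$$
where $\Pi(\boldsymbol\mu)$ is the set of couplings.

Tsur, Goldfeld, Greenewald and Permuter [1] estimate (1) by maximizing an empirical dual objective over $m$-neuron ReLU networks, a method they call NEMOT. Their main theorem states an expected error of order
$$
\big(1+\epsilon^{-(\lfloor d/2\rfloor+1)}\big)\,k^{p}\,(m^{-1/2}+n^{-1/2}).\tag{2}
$$
Here $d$ is the largest marginal dimension, $p=d+6$ for dense cost graphs, and $p=1$ for bounded degree. In their Appendix A.1 they conjecture that $d$ can be replaced by the second largest dimension. This paper determines the correct dimension and the correct exponents.

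### 1.1 Contributions

We give a neural estimator whose error depends on the dimensions only through the *max-flow dimension* $d_\star$ of the cost graph (Theorem 3.2). For the full cost, $d_\star$ is the second largest dimension, as conjectured. For a circle whose dimensions alternate between $3$ and $1000$, it is $6$. For the full cost with $d_\star\ge5$ and $\epsilon\le1$, we improve (2) to
$$
\epsilon^{1-d_\star/4}\,k^{1+d_\star/4}\,(m^{-1/2}+n^{-1/2}).\tag{3}
$$
We also prove minimax lower bounds (Theorem 3.3). They show that the dimension cannot be reduced on any graph with $d_\star\ge5$, and that the exponents in the sampling term of (3) are optimal.

Our estimator builds on the $U$-statistic objective that [1] offers as a variant of NEMOT. Their default objective uses only the $n$ observed $k$-tuples. For that objective we show that (2) is false as stated when $k\ge3$, and we prove a corrected bound with the sharp exponent $n^{-1/k}$ (Theorem 3.4).

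### 1.2 Related Work

For two marginals, parametric rates go back to [2, 3], and neural estimation was analyzed in [4]. Adaptation to the smaller of two dimensions was found in [5] for OT and in [6, 7] for entropic OT. The closest result is by Leung, Okada and Wong [8]. For $k=2$, the quadratic cost and $d\ge5$, they prove that $\min\{n^{-2/d},\epsilon^{1-d/4}n^{-1/2}\}$ is attained by the plug-in estimator and is minimax up to logarithms. That case of our rate is theirs. Our lower bounds use the same family of perturbed point pairs, with the moment matching of [9, 10].

For $k\ge3$, Li and Chen [11] bound the mean squared plug-in error for any bounded cost by $O(k^3\epsilon^2e^{(10k+10)\|c\|_\infty/\epsilon}/n)$. This is dimension-free but exponential in $k$ and $1/\epsilon$. The Markov structure of optimal plans has been used for computation [12], and we use it for estimation. Our graph decomposition is a weighted form of the theorem of [13] on separating highly connected parts of a graph.

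## 2 Background

**Entropic multimarginal optimal transport.** Let $\mu_i$ be a probability measure on $\mathcal X_i=[-1,1]^{d_i}$, with $d_i\ge1$. For $S\subseteq[k]$ write $x_S=(x_i)_{i\in S}$, $\mu_S=\otimes_{i\in S}\mu_i$ and $d(S)=\sum_{i\in S}d_i$. For bounded continuous $c$, duality gives [14]
$$
\mathsf M(\boldsymbol\mu)=\max_{f}\Gamma_{\boldsymbol\mu}(f),\qquad
\Gamma_{\boldsymbol\mu}(f)=\sum_i\int f_i\,d\mu_i-\epsilon\int e^{(\sum_if_i-c)/\epsilon}d\mu_{[k]}+\epsilon .
$$
There are bounded optimal potentials which, after modification on null sets, satisfy
$$
\varphi_i(x_i)=-\epsilon\log\int e^{(\sum_{j\ne i}\varphi_j-c)/\epsilon}\,d\mu_{[k]\setminus i}\qquad\text{for every }x_i.\tag{4}
$$
The optimal plan $\pi$ has density $e^{(\sum_i\varphi_i-c)/\epsilon}$ with respect to $\mu_{[k]}$, and $\mathsf M(\boldsymbol\mu)=\sum_i\int\varphi_i\,d\mu_i$. We write $\pi_S$ for its marginal on $x_S$.

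We observe $n$ i.i.d. tuples $X_l=(X_{l1},\dots,X_{lk})\sim\mu_{[k]}$, with empirical marginals $\hat{\boldsymbol\mu}=(\hat\mu_1,\dots,\hat\mu_k)$.

**Cost graphs and their dimension.** Let $c=\sum_{ij\in\mathcal E}c_{ij}(x_i,x_j)$, where $\mathcal G=([k],\mathcal E)$ is a simple graph of maximum degree $\Delta\ge1$. We call $c$ *$s$-regular* if each $c_{ij}$ extends to a $C^s$ function on $\mathbb R^{d_i+d_j}$ whose partial derivatives of orders $0,\dots,s$ are bounded by $1$. Any cost that is $C^s$ near the cubes has this property after $c$ and $\epsilon$ are divided by a constant. Set $\eta=\min\{1,\epsilon/\Delta\}$.

Define
$$
\kappa(u,v)=\min\{d(S):S\subseteq[k]\text{ meets every }u\text{–}v\text{ path}\},\qquad d_\star=\max_{u\ne v}\kappa(u,v),
$$
where $S$ may contain $u$ or $v$. By the max-flow min-cut theorem, $\kappa(u,v)$ is the largest number of $u$–$v$ paths, repetitions allowed, that together use each vertex $i$ at most $d_i$ times. Since $\kappa(u,v)\le\min\{d_u,d_v\}$, the number $d_\star$ is at most the second largest dimension. Equality holds for the complete graph, which gives the *full cost*. For a tree, $d_\star=\max_{uv\in\mathcal E}\min\{d_u,d_v\}$.

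## 3 Neural Estimation at the Max-Flow Dimension

Let $\mathcal F^m(a)$ consist of the networks
$$
x\mapsto\sum_{r=1}^m\beta_r(\langle w_r,x\rangle+b_r)_++\langle w_0,x\rangle+b_0,
$$
with $\|w_r\|_1\le1$, $|b_r|\le1$ and $|\beta_r|\le a/(2m)$ for $r\ge1$, and $\|w_0\|_1\le a$. This is the class of [1] without the constraint $|b_0|\le a$.

Fix an integer $D\ge d_\star$, which will bound the input dimension of every network. Call the vertices in $\mathcal H=\{i:d_i>D\}$ *heavy* and the others *light*. Every edge has a light endpoint.

A *tree decomposition* of $\mathcal G$ assigns a bag of vertices to each node of a tree. Every vertex and every edge must lie in some bag, and the bags containing a given vertex must form a subtree.

**Lemma 3.1 (Separating heavy vertices).** *If $\mathcal H\neq\emptyset$, then $\mathcal G$ has a tree decomposition $(B_u)_{u\in\mathcal H}$ such that $B_u\cap\mathcal H=\{u\}$ for all $u$, and $d(B_u\cap B_v)\le D$ for adjacent nodes $u,v$.*

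Each light vertex $i$ receives a potential $f_i\in\mathcal F^m(a)$. For heavy $u$, let $\mathcal A_u$ list the singletons $\{j\}$ with $j\in B_u\setminus u$, and the sets $B_u\cap B_v$ with $v$ adjacent to $u$ in the tree. Each entry $A$ receives its own network $g_{u,A}\in\mathcal F^m(a)$, and we set
$$
f_u(x_u)=-\epsilon\log\int\exp\Big(\frac{\sum_{A\in\mathcal A_u}g_{u,A}(x_A)-c_{B_u}}{\epsilon}\Big)d\hat\mu_{B_u\setminus u},\tag{5}
$$
where $c_B$ sums the edge costs inside $B$. The estimator is
$$
\widehat{\mathsf M}^{m,a}=\sup\ \Gamma_{\hat{\boldsymbol\mu}}(f_1,\dots,f_k),\tag{6}
$$
with the supremum over all the networks. For $D=\max_id_i$ there are no heavy vertices, and (6) is the $U$-statistic variant of NEMOT with free output biases.

### 3.1 Performance Guarantees

As in [1], we account for approximation and estimation errors and assume exact optimization. Define
$$
\rho_d(n,\eta)=\begin{cases}n^{-1/2},&d\le3,\\ n^{-1/2}\log(e\min\{n,1/\eta\}),&d=4,\\ \min\{n^{-2/d},\ \eta^{1-d/4}n^{-1/2}\},&d\ge5.\end{cases}
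$$
Constants depend only on their subscripts.

**Theorem 3.2 (Error bound).** *Let $D\ge d_\star$, let $c$ be $(\lfloor D/2\rfloor+3)$-regular, and set $a=C_D\Delta\eta^{-(D+1)/2}$ with $C_D$ large enough. For all $\boldsymbol\mu$, $\epsilon>0$ and $m,n\ge1$,*
$$
\mathbb E\big|\widehat{\mathsf M}^{m,a}-\mathsf M(\boldsymbol\mu)\big|\le C'_{d_\star}\,k\Delta\,\rho_{d_\star}(n,\eta)+C''_D\,k\min\Big\{\frac a{\sqrt m},\frac{a^2}{\epsilon m}\Big\}.
$$
*The second term can be omitted if $|\mathcal H|\le1$ and $m\ge2n+2$. The first term also bounds $\mathbb E|\mathsf M(\hat{\boldsymbol\mu})-\mathsf M(\boldsymbol\mu)|$.*

With $D=d_\star$, the heavy dimensions enter neither the exponents nor the constants. The approximation term decays as $m^{-1}$, against $m^{-1/2}$ in (2).

To obtain a bound of the form (2), let $D$ be the second largest dimension, let $m\ge4$, and use only $\min\{n,\lfloor m/2\rfloor-1\}$ samples per marginal. For $d_\star\ge5$ the error is then $O(k\Delta\eta^{1-d_\star/4}(m^{-1/2}+n^{-1/2}))$, which gives (3).

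For a given cost, let $\mathfrak R=\inf_T\sup_{\boldsymbol\mu}\mathbb E|T-\mathsf M(\boldsymbol\mu)|$ be the minimax risk over all estimators $T$. Put $L=\log(ekn)$.

**Theorem 3.3 (Minimax lower bounds).** *For every $d\ge1$ there are $c_d,C_d>0$ with the following properties.*

*(a) For every graph and all dimensions with $d_\star=d$, there are edge costs, each a sum of at most $d$ squared differences of coordinates, such that*
$$\mathfrak R\ge c_dL^{-C_d}\rho_d(n,\epsilon)\qquad\text{whenever }\epsilon\le c_dL^{-6}.$$

*(b) If all $d_i=d$, the graph is $\lambda$-edge-connected with $\lambda\ge1$, and $c_{ij}=\|x_i-x_j\|^2$, then*
$$\mathfrak R\ge c_dL^{-C_d}|\mathcal E|\,\rho_d(n,\epsilon/\lambda)\qquad\text{whenever }\epsilon/\lambda\le c_dL^{-6}.$$

In these ranges and up to logarithms, part (a) matches the sampling term of Theorem 3.2 in $(n,\epsilon)$ on every fixed graph. Part (b) matches it jointly in $(n,\epsilon,k,\Delta)$ when $\lambda\asymp\Delta$, which covers the full cost and all connected graphs of bounded degree.

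For the full quadratic cost and fixed $\epsilon$, take $n=k^d$ and let $k\to\infty$. It follows that the infimum of the exponents $p$ for which an $O(k^pn^{-1/2})$ bound is possible equals $\max\{2,1+d/4\}$.

We next treat the estimator to which (2) refers:
$$
\widehat{\mathsf M}^{m,a}_{\rm pair}=\sup_f\frac1n\sum_{l=1}^n\Big[\sum_if_i(X_{li})-\epsilon e^{(\sum_if_i(X_{li})-c(X_l))/\epsilon}+\epsilon\Big],
$$
where $f_i\in\mathcal F^m(a)$ and $|b_0|\le a$.

**Theorem 3.4 (The paired objective).**

*(a) Let $\mathcal G$ be connected, $d_i=1$, $c_{ij}=(x_i-x_j)^2$, $a\ge1/k$ and $\epsilon\le1/(16k+8\log n)$. There are marginals such that, for every $m$,*
$$\mathbb E\,\widehat{\mathsf M}^{m,a}_{\rm pair}-\mathsf M(\boldsymbol\mu)\ge\tfrac18n^{-1/k}.$$

*(b) In the setting of Theorem 3.2 with $D=d=\max_id_i$ and $\epsilon\le\Delta$,*
$$\mathbb E\big|\widehat{\mathsf M}^{m,a}_{\rm pair}-\mathsf M(\boldsymbol\mu)\big|\lesssim_d ka\,\big(m^{-1/2}+k\eta^{-d}n^{-1/k}\big).$$

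For fixed $k\ge3$, $m=n$ and $\epsilon\asymp1/\log n$, the bound (2) would give $n^{-1/2}$ up to logarithms, which contradicts (a). The estimation argument in [1] omits the Lipschitz constant of the exponential.

Finally, [1] assumes only a $C^1$ cost, although its proof uses $\lfloor d/2\rfloor+3$ derivatives. Adaptation to $d_\star$ persists under the weaker assumption.

**Proposition 3.5 (One derivative).** *If $c$ is $1$-regular, then*
$$\mathbb E|\mathsf M(\hat{\boldsymbol\mu})-\mathsf M(\boldsymbol\mu)|\lesssim_{d_\star}k^2\Delta\,\eta^{-d_\star/2}n^{-1/2}.$$
*The same bound holds for (6) with one network of width $m\ge n$ and unconstrained weights per marginal.*

### 3.2 Computational Complexity

With one network per marginal, evaluating the objective in (6) costs $O(kn^2)$ on a tree and $O(kn^3)$ on a circle [1, Appendix C]. On a general graph it is a sum of $n^k$ terms.

Some such cost is unavoidable, by a reduction of the kind used in [15]. Take uniform marginals on $\{\pm1\}$ and $c_{ij}=x_ix_j$. Coupling an optimal cut with its negative shows that $\mathsf M(\boldsymbol\mu)$ is within $\epsilon k\log2$ of $|\mathcal E|-2\,\mathrm{maxcut}(\mathcal G)$. A polynomial-time estimator with error $C_{\epsilon,\Delta}kn^{-1/2}$ would therefore give a randomized approximation scheme for bounded-degree Max-Cut. None exists unless $\mathsf{NP}\subseteq\mathsf{BPP}$ [16].

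## 4 Conclusion

The worst-case difficulty of estimating EMOT is set by the number of coordinates that the cost graph can carry from one marginal to another. Shallow networks attain the resulting rate once samples are recombined. It remains to close the logarithmic gaps, to find the exact dependence on $k$ for very irregular graphs, and to account for optimization error. We do not claim that the dependence on $m$ is optimal.

## A Proofs

### A.1 Proof of Theorem 3.2

Let $s=\lfloor D/2\rfloor+3$. Let $\mathcal M_r$ be the class of *soft minima*
$$
f(x)=-\eta\log\int e^{-g(x,y)/\eta}d\nu(y),\qquad x\in\mathbb R^r,
$$
where $\nu$ is a probability measure and $g$ is bounded, measurable and $C^s$ in $x$, with $|\partial_x^\alpha g|\le1$ for $1\le|\alpha|\le s$. Differentiation gives
$$
\partial_{i_1}\cdots\partial_{i_j}f(x)=\sum_{P}(-\eta)^{1-|P|}\operatorname{cum}_x(\partial_Ag:A\in P).\tag{7}
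$$
Here $P$ ranges over partitions of the $j$ derivatives, and the joint cumulants are taken under the law proportional to $e^{-g(x,\cdot)/\eta}\nu$. In particular,
$$
\|\nabla f\|_\infty\le1,\qquad\nabla^2f=\mathbb E_x\nabla^2g-\eta^{-1}\operatorname{Cov}_x(\nabla g)\preceq rI.\tag{8}
$$

Any partial derivative of $c$ involves at most $\Delta$ edges. Hence (4) gives $\varphi_i\in\Delta\mathcal M_{d_i}$ when $\epsilon\le\Delta$. If $\epsilon>\Delta$, formula (7) shows that a soft minimum at temperature $\epsilon/\Delta$ has derivatives bounded by $C_s$, so it lies in $C_s\mathcal M_r$ with $\eta=1$. Only constants change in that case, and we assume $\epsilon\le\Delta$ below.

For a signed measure $\xi$ of total mass zero on $[-1,1]^r$, write $\|\xi\|_{\mathcal M}=\sup_{f\in\mathcal M_r}|\int f\,d\xi|$. We use two lemmas, proved in Sections A.5 and A.6.

**Lemma A.1 (Estimation).** *Let $r\le d<2s$. The empirical measure $\hat\mu$ of $n$ samples from any $\mu$ on $[-1,1]^r$ satisfies $\mathbb E\|\hat\mu-\mu\|_{\mathcal M}\lesssim_d\rho_d(n,\eta)$.*

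**Lemma A.2 (Representation).** *Let $r\le D$ and $f\in\mathcal M_r$. There are $0\le V\lesssim_D\eta^{-(D+1)/2}$ and a random triple $(\sigma,w,b)$ with $|\sigma|,\|w\|_1,|b|\le1$ such that, on $[-1,1]^r$,*
$$f(x)=f(0)+\langle\nabla f(0),x\rangle+V\,\mathbb E[\sigma(\langle w,x\rangle+b)_+].$$

**Step 1: changing one marginal.** Suppose $\boldsymbol\mu'$ differs from $\boldsymbol\mu$ only in position $i$. Since (4) holds everywhere,
$$
\mathsf M(\boldsymbol\mu')\ge\Gamma_{\boldsymbol\mu'}(\varphi)=\mathsf M(\boldsymbol\mu)+\int\varphi_i\,d(\mu_i'-\mu_i).\tag{9}
$$
By (4), $\varphi_i$ has oscillation at most $2\Delta$. Exchanging the roles of $\boldsymbol\mu$ and $\boldsymbol\mu'$ gives
$$
|\mathsf M(\boldsymbol\mu')-\mathsf M(\boldsymbol\mu)|\le\Delta\min\{\|\mu_i'-\mu_i\|_{\mathcal M},\ 2\,\mathsf{TV}(\mu_i',\mu_i)\}.\tag{10}
$$
Thus each of the $kn$ independent observations affects $\mathsf M(\hat{\boldsymbol\mu})$ by at most $2\Delta/n$. The Efron–Stein inequality, and (9) applied to one marginal at a time, yield
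$$
\operatorname{Var}\mathsf M(\hat{\boldsymbol\mu})\le2k\Delta^2/n,\qquad\mathbb E\,\mathsf M(\hat{\boldsymbol\mu})\ge\mathsf M(\boldsymbol\mu).\tag{11}
$$

**Step 2: the plan on a bag.** Fix arbitrary marginals and a heavy vertex $u$, and put $B=B_u$. For each tree neighbor $v$ of $u$, let $S_v=B\cap B_v$, and let $R_v$ be the set of vertices outside $B$ that occur in bags on the side of $v$. The sets $R_v$ partition $[k]\setminus B$, and every edge leaving $R_v$ ends in $S_v$. Therefore $c=c_B+\sum_vc^v(x_{S_v},x_{R_v})$, where $c^v$ sums the edges that meet $R_v$. Define
$$
\psi_v(x_{S_v})=-\epsilon\log\int e^{(\sum_{j\in R_v}\varphi_j-c^v)/\epsilon}d\mu_{R_v}.
$$
Then $\psi_v\in\Delta\mathcal M_{d(S_v)}$. The density of $\pi_B$ with respect to $\mu_B$ is
$$
p=\exp\Big(\frac{\sum_{j\in B}\varphi_j-\sum_v\psi_v-c_B}{\epsilon}\Big),\qquad\text{and}\quad\int p\,d\mu_{B\setminus u}=1\ \text{ for every }x_u.\tag{12}
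$$

We also count the networks. The bags containing a given vertex form a subtree, so $\sum_u|B_u|=k+\sum_{uv}|B_u\cap B_v|\le k+D|\mathcal H|$, where $uv$ ranges over tree edges. Hence
$$
K:=(k-|\mathcal H|)+\sum_{u\in\mathcal H}|\mathcal A_u|\le(D+2)k.\tag{13}
$$

**Step 3: estimation error.** This step concerns only $\mathsf M(\hat{\boldsymbol\mu})$, so within it we take $D=d_\star$. Let $\bar\rho\lesssim_{d_\star}\rho_{d_\star}(n,\eta)$ be the bound from Lemma A.1. By (10), replacing a light marginal by its empirical measure raises the expected cost by at most $\Delta\bar\rho$. We claim that for a heavy $u$ the increase is at most $|\mathcal A_u|\Delta\bar\rho$, whatever the other marginals are.

Let $\tilde\pi=p\cdot(\hat\mu_u\otimes\mu_{B\setminus u})$. By (12), this is a probability measure with $u$-marginal $\hat\mu_u$. Realize the sample from $\mu_u$ as the $u$-coordinates of $n$ i.i.d. draws from $\pi_B$. Then $\tilde\pi$ is the conditional expectation of their empirical measure given those coordinates. So $\mathbb E\tilde\pi=\pi_B$, and Jensen's inequality with Lemma A.1 gives
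$$
\mathbb E\|\tilde\pi_A-\pi_A\|_{\mathcal M}\le\bar\rho\qquad(A\in\mathcal A_u).\tag{14}
$$

For a law $\nu$ of $x_{S_v}$, let $\mathsf M_v(\nu)$ be the EMOT value with cost $c^v$ and marginals $\nu$ and $(\mu_j)_{j\in R_v}$, treating $x_{S_v}$ as one variable. Its potential in that variable lies in $\Delta\mathcal M_{d(S_v)}$. By the argument of Step 1, $\mathsf M_v$ is $\Delta$-Lipschitz for $\|\cdot\|_{\mathcal M}$. The feasible plan $\pi_{S_v\cup R_v}$ has density $e^{(\psi_v+\sum_{j\in R_v}\varphi_j-c^v)/\epsilon}$ with respect to $\pi_{S_v}\otimes\mu_{R_v}$. Consequently,
$$
\mathbb E\,\mathsf M_v(\tilde\pi_{S_v})\le\mathsf M_v(\pi_{S_v})+\Delta\bar\rho\le\int\psi_v\,d\pi+\sum_{j\in R_v}\int\varphi_j\,d\mu_j+\Delta\bar\rho.\tag{15}
$$

Now draw $x_B\sim\tilde\pi$. Independently for each $v$, draw $x_{R_v}$ given $x_{S_v}$ from the optimal plan for $\mathsf M_v(\tilde\pi_{S_v})$. The resulting law has marginals $\tilde{\boldsymbol\mu}$, equal to $\tilde\pi_j$ for $j\in B$ and to $\mu_j$ otherwise. Its divergence from the product of its own marginals is at most its divergence from $\hat\mu_u\otimes\mu_{[k]\setminus u}$. By the chain rule,
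$$
\mathsf M(\tilde{\boldsymbol\mu})\le\int(c_B+\epsilon\log p)\,d\tilde\pi+\sum_v\mathsf M_v(\tilde\pi_{S_v}).
$$
Take expectations and use (12) and (15). The terms $\int\psi_v\,d\pi$ cancel, leaving $\mathsf M(\boldsymbol\mu)$ plus $\Delta\bar\rho$ for each $v$.

Finally, change $\tilde\pi_j$ back to $\mu_j$ for each $j\in B\setminus u$. By (10) and (14), each change costs at most $\Delta\bar\rho$ in expectation. This proves the claim.

Replace the marginals one at a time, conditioning on the earlier samples. The total bias is at most $K\Delta\bar\rho$. Together with (11) and (13), this gives
$$
\mathbb E|\mathsf M(\hat{\boldsymbol\mu})-\mathsf M(\boldsymbol\mu)|\lesssim_{d_\star}k\Delta\,\rho_{d_\star}(n,\eta).\tag{16}
$$

**Step 4: approximation error.** Return to general $D$ and condition on the data. Let $\varphi,\psi,\pi$ now refer to $\hat{\boldsymbol\mu}$. Duality gives $\widehat{\mathsf M}^{m,a}\le\mathsf M(\hat{\boldsymbol\mu})$. For admissible $f$, put $\delta_i=f_i-\varphi_i$. Optimizing the output bias at one light vertex gives
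$$
\mathsf M(\hat{\boldsymbol\mu})-\widehat{\mathsf M}^{m,a}\le\epsilon\log\int e^{\sum_i\delta_i/\epsilon}d\pi-\int\sum_i\delta_i\,d\pi\le2\sum_i\|\delta_i\|_\infty.\tag{17}
$$

Assign a target to each network: $\varphi_i$ to a light $f_i$, $\varphi_j$ to the singleton entry $\{j\}$ of $\mathcal A_u$, and $-\psi_v$ to the entry $S_v$. Lemma A.2 represents each target with a coefficient $\Delta V$. Choose $C_D$ so that $\Delta V\le a/4$ and $D\Delta\le a$.

Replace each expectation in these representations by an average of $m$ independent neurons, independently across networks. The resulting networks lie in $\mathcal F^m(a)$. Each has a pointwise centered error $\zeta$, and
$$
\mathbb Ee^{t\zeta(x)}\le e^{t^2a^2/m},\qquad\mathbb E\|\zeta\|_\infty\lesssim_D\Delta Vm^{-1/2}.\tag{18}
$$
The first bound is Hoeffding's lemma. For the second, symmetrization and contraction reduce the claim to $\mathbb E\|\sum_r\xi_rw_r\|_1+\mathbb E|\sum_r\xi_rb_r|\le(\sqrt D+1)\sqrt m$, where the $\xi_r$ are independent signs.

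For heavy $u$, let $Z_u$ be the sum of the errors of its networks. By (5) and (12),
$$\delta_u(x_u)=-\epsilon\log\mathbb E_\pi[e^{Z_u/\epsilon}\mid x_u].$$
Thus $\|\delta_u\|_\infty\le\|Z_u\|_\infty$, and the right side of (17) has expectation $O_D(Kam^{-1/2})$.

Jensen's inequality also gives $e^{\delta_u/\epsilon}\le\mathbb E_\pi[e^{-Z_u/\epsilon}\mid x_u]$. By (18) and concavity of the logarithm,
$$
\mathbb Ee^{\delta_u(x_u)/\epsilon}\le e^{|\mathcal A_u|a^2/(m\epsilon^2)},\qquad-\mathbb E\delta_u(x_u)\le\frac{|\mathcal A_u|a^2}{m\epsilon}.
$$
The random functions $\delta_i$ are independent. So the middle expression in (17) has expectation at most $2Ka^2/(m\epsilon)$. With (13) and (16), this proves the stated bound.

Suppose finally that $|\mathcal H|\le1$ and $m\ge2n+2$. Every network is then evaluated at no more than $n$ points. By Carathéodory's theorem, the expectation in Lemma A.2 agrees at these points with a convex combination of $n+1$ neurons, with weights $\lambda_r$. Split neuron $r$ into $\lceil m\lambda_r/2\rceil$ equal copies. This uses at most $m/2+n+1\le m$ neurons, each with coefficient at most $2\Delta V/m\le a/(2m)$. All targets are matched on the data, so $\widehat{\mathsf M}^{m,a}=\mathsf M(\hat{\boldsymbol\mu})$. $\square$

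### A.2 Proof of Theorem 3.3

Set $(W,\bar\eta)=(1,\epsilon)$ in case (a) and $(W,\bar\eta)=(|\mathcal E|,2\epsilon/\lambda)$ in case (b).

For an integer $N\ge1$, let $\ell=1/(2N)$. Split the grid $\ell\{1,\dots,2N\}^d$ into $M=(2N)^d/2$ pairs of points at distance $\ell$. Put $\tau=\min\{1,\sqrt{M/n}\}$. For $t\in[-1,1]^M$, let $\mu^t$ give masses $(1\pm\tau t_b)/(2M)$ to the points of pair $b$. With $\mathsf H$ denoting Shannon entropy,
$$
\mathsf{TV}(\mu^t,\mu^{t'})=\frac\tau{2M}\|t-t'\|_1,\qquad0\le\log(2M)-\mathsf H(\mu^t)\le\tau^2.
$$
Let $\gamma=\tau/(dk)$ and $J=\log(2M/\gamma)$. If $U,U'$ take values in a common set of at most $2M$ points and $p=\mathbb P(U\ne U')$, then Fano's inequality gives
$$
\mathsf H(U\mid U')\le p\log(2Me/p)\le Jp+\gamma.\tag{19}
$$

**Step 1: reduction to a nonsmooth functional.** Assume $\ell^2\ge\bar\eta J$. We construct marginals for which
$$
\big|\mathsf M(\boldsymbol\mu)-m_0-\tfrac12W\ell^2\tau\,\Phi\big|\le W\bar\eta\tau(J+2),\tag{20}
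$$
where $m_0$ is a known constant and $\Phi\in[0,2]$ is specified below. Recall that the divergence in (1) equals $\sum_i\mathsf H(\mu_i)-\mathsf H(\pi)$.

*Case (a).* Choose $u,v$ with $\kappa(u,v)=d$, and $u$–$v$ paths $P_1,\dots,P_d$ that use each vertex $i$ at most $d_i$ times. Give each path $P_r$ its own coordinate $x_{i,r}$ at each of its vertices, and set
$$c=\sum_r\sum_{ij\in P_r}(x_{i,r}-x_{j,r})^2.$$
Let $\mu_u=\mu^t$ and $\mu_v=\mu^0$. For any other $i$, let $\mu_i$ be the projection of $\mu^0$ onto the coordinates of the paths through $i$. Unused coordinates are set to zero. Put
$$\Phi=\|t\|_1/M,\qquad m_0=\epsilon\log(2M)+\epsilon\sum_{i\ne u,v}\mathsf H(\mu_i).$$

Couple $x_u$ and $x_v$ maximally within each pair, and let all other vertices copy their coordinates from $x_v$. Since $\mathsf H(\pi)\ge\mathsf H(\mu_v)$, this shows $\mathsf M\le m_0+\ell^2\tau\Phi/2$.

Conversely, for any coupling let $\Sigma$ be the sum of the probabilities $\mathbb P(x_{i,r}\ne x_{j,r})$ over the at most $dk$ terms of $c$. The transport cost is at least $\ell^2\Sigma$, and $\Sigma\ge\mathsf{TV}(\mu^t,\mu^0)=\tau\Phi/2$. Reveal the coordinates along each path starting from $v$. By (19), $\mathsf H(\pi)\le\mathsf H(\mu_v)+J\Sigma+\tau$. The objective is therefore at least $m_0+(\ell^2-\epsilon J)\Sigma-2\epsilon\tau$, and (20) follows.

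*Case (b).* Let $\mu_i=\mu^{t_i}$, and put
$$
\Phi=\frac1{M|\mathcal E|}\sum_{ij\in\mathcal E}\|t_i-t_j\|_1,\qquad m_0=\epsilon(k-1)\log(2M).
$$
Choose one common pair uniformly and couple all $k$ signs monotonically. This shows $\mathsf M\le m_0+W\ell^2\tau\Phi/2$.

By the Nash-Williams–Tutte theorem, a $2\lambda$-edge-connected multigraph has $\lambda$ edge-disjoint spanning trees [17]. Doubling the edges of $\mathcal G$ thus gives a random spanning tree that contains each edge with probability at most $2/\lambda$. In particular, $\epsilon(k-1)\le\bar\eta W$.

For any coupling, put $\Sigma=\sum_{ij\in\mathcal E}\mathbb P(x_i\ne x_j)\ge W\tau\Phi/2$. Apply (19) along the random tree and average to get
$$\mathsf H(\pi)\le\mathsf H(\mu_1)+2J\Sigma/\lambda+(k-1)\gamma.$$
The objective is then at least $m_0+(\ell^2-\bar\eta J)\Sigma-2\bar\eta W\tau$, which proves (20).

**Step 2: two priors.** For every even $q\ge2$, there are laws $P_0,P_1$ on $[-1,1]$ with the same first $q$ moments and $\int|t|\,d(P_1-P_0)\ge c_0/q$, where $c_0\in(0,1]$ is absolute. This follows from [10, Lemma 1] and Bernstein's theorem on polynomial approximation of $|t|$.

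In case (b) we need a gap in $F(P)=\iint|t-t'|\,dP\,dP$ instead. Since
$$F\big(\tfrac12(P+\delta_0)\big)=\tfrac14F(P)+\tfrac12\int|t|\,dP,$$
either $P_0,P_1$ or their equal mixtures with $\delta_0$ have a gap of at least $c_1/q$, where $c_1=c_0/4$. We use that pair.

Draw all parameters i.i.d. from one of the two laws. The two means of $\Phi$ differ by at least $c_1/q$. Under each prior, $\Phi$ is an average of $M$ independent variables in $[0,2]$, so its variance is at most $1/M$.

Condition on the pair labels of all observations, whose law does not depend on the parameters. The signs in different cells (one marginal, one pair) are then independent. In a cell with $N'$ observations, their density with respect to uniform signs is
$$\sum_{A\subseteq[N']}\tau^{|A|}\,\mathbb E[t^{|A|}]\prod_{l\in A}\sigma_l.$$
By Parseval's identity, the squared total variation between the two cell laws is at most $\sum_{j>q}\binom{N'}j\tau^{2j}$. Moreover, $\mathbb E\binom{N'}j\tau^{2j}\le(n\tau^2/M)^j/j!\le1/j!$. Summing over cells, the two laws of the data are within total variation $kM2^{(1-q)/2}$.

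**Step 3: parameters.** Suppose that
$$
M\ge512q^2/c_1^2,\qquad kM2^{(1-q)/2}\le\tfrac18,\qquad\bar\eta(J+2)\le\frac{c_1\ell^2}{16q}.\tag{21}
$$
By (20) and Chebyshev's inequality, $2(\mathsf M-m_0)/(W\ell^2\tau)$ is within $c_1/(4q)$ of the prior mean of $\Phi$ with probability at least $7/8$. On that event, an estimate of this quantity with error below $c_1/(4q)$ identifies the prior. The two error probabilities of any test sum to at least $7/8$. Hence, under one of the priors, the error is at least $c_1/(4q)$ with probability at least $5/16$. Therefore
$$
\mathfrak R\gtrsim W\ell^2\tau/q.\tag{22}
$$

Take $q=2\lceil A_1L\rceil$. For $d\ge4$, let $M$ be the smallest value of the form $(2N)^d/2$ that is at least
$$
M_0=\max\big\{512q^2/c_1^2,\ \min\{n,(A_2\bar\eta L^2)^{-d/2}\}\big\}.
$$
For $d\le3$, use $M_0=512q^2/c_1^2$. In both cases $M\le2^dM_0$.

The second condition in (21) holds for $A_1=A_1(d)$ large. Then $J\lesssim_dL$. Since $\ell^2=(2M)^{-2/d}$, the third condition holds for $A_2=A_2(d)$ large and $\bar\eta\le2c_dL^{-6}$ with $c_d$ small.

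For $d\ge4$, the number $M$ is within a factor $O_d(L^{O_d(1)})$ of $\min\{n,\bar\eta^{-d/2}\}$. For $d\le3$, we have $M\asymp_dL^2$. In either case $\ell^2\tau\gtrsim_dL^{-O_d(1)}\rho_d(n,\bar\eta)$, and (22) proves the theorem. $\square$

### A.3 Proof of Theorem 3.4

**(a)** Let every $\mu_i$ be Bernoulli with parameter $\delta=n^{-1/k}/2$. The diagonal coupling gives $\mathsf M\le\epsilon k\delta\log(e/\delta)\le\delta/8$. The estimator is nonnegative, as $f=0$ shows.

Let $\Omega$ be the event that no observed tuple equals $(1,\dots,1)$, and take $f_i(x)=x/k$. A nonconstant binary tuple has $c\ge1$, so on $\Omega$ we have $\sum_if_i-c\le0$ at every observed tuple. On $\Omega$ the estimator is therefore at least the mean of all $kn$ observations. Its expectation is at least
$$
\mathbb E[X_{11}\mathbf 1_\Omega]=(\delta-\delta^k)(1-\delta^k)^{n-1}\ge3\delta/8.
$$
The bias is at least $\delta/4=n^{-1/k}/8$.

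**(b)** Normalize the potentials by $\int\varphi_i\,d\mu_i=\mathsf M/k$, so that $|\varphi_i|\le3\Delta$. Let $p=d\pi/d\mu_{[k]}$, let $\hat\Gamma$ be the paired objective, and put
$$\Theta=\frac1n\,\mathbb E\Big(\sum_l(1-p(X_l))^2\Big)^{1/2}.$$
Symmetrization gives $\mathbb E|\hat\Gamma(\varphi)-\mathsf M|\le\Delta\sqrt{k/n}+2\epsilon\Theta$.

By (18) and a shift of the bias, there are networks with $0\le\varphi_i-f_i\lesssim_dam^{-1/2}$. They satisfy $|b_0|\le a$ when $C_D$ is large. Hence the estimator is at least $\hat\Gamma(\varphi)-O_d(kam^{-1/2})$. In the other direction, concavity gives
$$
\hat\Gamma(f)\le\hat\Gamma(\varphi)+\sum_i\frac1n\sum_l(1-p(X_l))(f_i-\varphi_i)(X_{li}).
$$
Each summand is centered, since $\pi$ is a coupling. By symmetrization and contraction for the ReLU, the expected supremum of the double sum is $O_d(ka\Theta)$.

It remains to bound $\Theta$. Partition each $\mathcal X_i$ into at most $N=(3/\eta)^d$ cubes of side at most $\eta$, and let $\mu_i[x_i]$ be the mass of the cube containing $x_i$. The partial derivatives of $\log p$ are bounded by $2/\eta$, and $\int p\,d\mu_{[k]\setminus1}=1$. Therefore
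$$p(x)\le e^{2dk}\prod_{i\ge2}\mu_i[x_i]^{-1}.$$
Let $\delta=e^{2d}n^{-1/k}$ and $G=\{x:\mu_i[x_i]\ge\delta\text{ for all }i\}$. Then $\pi(G^c)\le kN\delta$. Since $\int\mu_2[x_2]^{-1}d\mu_2\le N$, we also have $\int_Gp\,d\pi\le e^{2dk}\delta^{2-k}N=n\delta^2N$. Splitting $p$ over $G$ and $G^c$ gives
$$
\Theta\le n^{-1/2}+\delta\sqrt N+kN\delta\lesssim_dk\eta^{-d}n^{-1/k}.\qquad\square
$$

### A.4 Proof of Lemma 3.1

We use the standard uncrossing argument (cf. [13]). A *separation* is a pair $(A,B)$ covering the vertices, with no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $d(A\cap B)$. It *splits* two vertices if one lies in $A\setminus B$ and the other in $B\setminus A$.

A set of weight at most $D$ contains no heavy vertex. Since $D\ge d_\star$, any two heavy vertices are split by a separation of order at most $D$. We prove the lemma for all graphs with this property, by induction on $|\mathcal H|$. If $|\mathcal H|=1$, one bag suffices.

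Otherwise, choose $(A,B)$ of minimum order among separations that split some heavy pair, and let $S=A\cap B$. Form $\mathcal G_A$ and $\mathcal G_B$ from the induced subgraphs by making $S$ a clique. We check the property for $\mathcal G_A$; the case of $\mathcal G_B$ is symmetric.

Let $u,v\in A$ be heavy, and let $(C,C')$ be a separation of $\mathcal G$ of order at most $D$ that splits them. Pick a heavy $w\in B$. After relabeling, $u\in C\setminus C'$ and $v,w\in C'\setminus C$. Counting vertex by vertex, the orders of $(A\cap C,B\cup C')$ and $(A\cup C,B\cap C')$ sum to $d(S)+d(C\cap C')$. The second separation splits $u$ and $w$, so its order is at least $d(S)$. The first therefore has order at most $D$. It splits $u$ and $v$, and $S$ lies within its second side. Its restriction to $A$ is thus the required separation of $\mathcal G_A$.

Apply the induction hypothesis to both graphs. In a tree decomposition every clique lies in some bag [17]. Join a bag containing $S$ in one tree to such a bag in the other. These two bags intersect exactly in $S$, and the result is the desired decomposition. $\square$

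### A.5 Proof of Lemma A.1

By adding dummy coordinates, assume $r=d$. Let $Q=[-1,1]^d$ and normalize $f(0)=0$. Only $\max\{2,\lfloor d/2\rfloor+1\}$ derivatives are needed, so we take $s$ to be this number. All constants then depend only on $d$.

**Scales above $\eta$.** By (8), the functions $\frac d2\|x\|^2-f$ are convex, uniformly bounded and uniformly Lipschitz on $Q$. Bronshtein's theorem [18, Corollary 2.7.10] bounds their sup-norm metric entropy at scale $t$ by $O(t^{-d/2})$. As in [19], Dudley's inequality gives the bounds $n^{-1/2}$, $n^{-1/2}\log(en)$ and $n^{-2/d}$ for $d\le3$, $d=4$ and $d\ge5$, respectively.

For the remaining bounds let $d\ge4$, and take an $\eta$-net $\mathcal N$ inside the class with $\log|\mathcal N|\lesssim\eta^{-d/2}$. Chaining gives
$$
\mathbb E\max_{f_0\in\mathcal N}\Big|\int f_0\,d(\hat\mu-\mu)\Big|\lesssim n^{-1/2}\Big(\eta^{1-d/4}+\int_\eta^1t^{-d/4}dt\Big).
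$$
Let $Z(f_0)$ be the supremum of $|\int(f-f_0)\,d(\hat\mu-\mu)|$ over $f$ in the class with $\|f-f_0\|_{\infty,Q}\le\eta$. It has bounded differences $2\eta/n$, so
$$\mathbb E\max_{\mathcal N}Z\le\max_{\mathcal N}\mathbb EZ+O(\eta^{1-d/4}n^{-1/2}).$$

Fix $f_0$ and put $w=e^{(f_0-f)/\eta}$, which takes values in $[e^{-1},e]$ on $Q$. The logarithm is Lipschitz on this interval. By symmetrization and contraction, it suffices to prove
$$
\mathbb E\sup_w\Big|\frac1n\sum_l\xi_lw(X_l)\Big|\lesssim\eta^{-d/4}n^{-1/2},\tag{23}
$$
where $X_l\sim\mu$ are i.i.d. and the $\xi_l$ are independent signs.

**Scales below $\eta$.** Let $h=\sqrt\eta$. Let $z\in h\mathbb Z^d$ range over the points for which $I_z=(z+[0,h)^d)\cap Q$ is nonempty. For $\theta\in h\mathbb Z^d$, define
$$
q_\theta(x)=d\|x\|^2+\langle\theta,x\rangle,\qquad Y_{z,\theta}=\{y:\nabla g(z,y)-2dz\in\theta+[0,h)^d\},
$$
where $(g,\nu)$ represents $f$. Only a fixed set of $O(h^{-d})$ values of $\theta$ can occur.

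Let $x_\theta$ maximize $f_0-q_\theta$ on $Q$, with maximum $m_\theta$. By (8), this function is $d$-strongly concave, so on $Q$
$$
U_\theta(x):=e^{(f_0(x)-q_\theta(x)-m_\theta)/\eta}\le e^{-d\|x-x_\theta\|^2/(2\eta)}.
$$
The functions $U_{z,\theta}=\mathbf 1_{I_z}U_\theta$ do not depend on $f$. Summing the Gaussian bound over $z$ and then over $\theta$ gives
$$
\sum_{z,\theta}\|U_{z,\theta}\|_\infty\lesssim h^{-d}.\tag{24}
$$

For $y\in Y_{z,\theta}$, put $E_y(x)=g(x,y)-g(z,y)-q_\theta(x)+q_\theta(z)$. Then $E_y(z)=0$, $\|\nabla E_y(z)\|\le\sqrt d\,h$ and $\nabla^2E_y\preceq-dI$. Hence $E_y\le\eta/2$ everywhere. Also, $E_y(z+h\,\cdot)/\eta$ has $C^s$ norm $O(1)$ on $[-1,2]^d$.

For each fixed $z$ and every $x\in Q$, splitting the integral that defines $f$ gives
$$
w(x)=\sum_\theta\lambda_{z,\theta}U_\theta(x)\,r_{z,\theta}(x),\qquad\lambda_{z,\theta}=\int_{Y_{z,\theta}}e^{(m_\theta+q_\theta(z)-g(z,y))/\eta}d\nu(y).
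$$
Here $r_{z,\theta}$ is an average of the functions $e^{-E_y/\eta}$ with weights independent of $x$; we set it to $1$ if $\lambda_{z,\theta}=0$. In particular, $r_{z,\theta}\ge e^{-1/2}$.

Since $w\le e$, evaluating at $x_\theta$ gives $\lambda_{z,\theta}\le e^{3/2}$. Evaluating on $I_z$ gives $\sum_{z,\theta}\lambda_{z,\theta}U_{z,\theta}\le e^{3/2}$. Thus
$$
w=\sum_{z,\theta}\lambda_{z,\theta}U_{z,\theta}r_{z,\theta},\qquad\sum_{z,\theta}\lambda_{z,\theta}^2\int U_{z,\theta}\,d\mu\le e^3.\tag{25}
$$

On $[0,1]^d$, the function $r_{z,\theta}(z+h\,\cdot)$ agrees with an element of a fixed ball of $W^{s,2}(\mathbb R^d)$. As $s>d/2$, this is a reproducing kernel Hilbert space with bounded kernel. Let $T_{z,\theta}$ be the supremum of $|n^{-1}\sum_l\xi_lU_{z,\theta}(X_l)\,r((X_l-z)/h)|$ over $r$ in that ball. The reproducing property gives
$$
\mathbb ET_{z,\theta}^2\lesssim\frac1n\int U_{z,\theta}^2\,d\mu\le\frac{\|U_{z,\theta}\|_\infty}n\int U_{z,\theta}\,d\mu.
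$$
Terms with $\int U_{z,\theta}\,d\mu=0$ vanish almost surely. By (25), the Cauchy–Schwarz inequality and (24), the left side of (23) is at most
$$
e^{3/2}\Big(\sum_{z,\theta}\frac{\mathbb ET_{z,\theta}^2}{\int U_{z,\theta}\,d\mu}\Big)^{1/2}\lesssim\sqrt{h^{-d}/n}=\eta^{-d/4}n^{-1/2}.\qquad\square
$$

### A.6 Proof of Lemma A.2

Put $G(x)=\eta^{-1}\operatorname{tr}\operatorname{Cov}_x(\nabla g)$, so that $0\le G\le r/\eta$. By (8) and the divergence theorem, $\int_{[-2,2]^r}G\lesssim_D1$.

Consider (7) with $2\le j\le s$. The partition into singletons contributes $O(\eta^{2-j}G)$, because a joint cumulant of order at least two of bounded variables is at most a constant times the sum of their variances. Every other partition contributes $O(\eta^{2-j})$. So each derivative of order $j$ has $L^2([-2,2]^r)$ norm $O(\eta^{3/2-j})$.

Let $F=\chi\cdot(f-f(0))$, where $\chi$ is a smooth cutoff supported in $[-2,2]^r$ and equal to $1$ on $[-1,1]^r$. Split at $\|\omega\|=1/\eta$ and apply the Cauchy–Schwarz inequality. Since $s-2>r/2$,
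$$
\int\|\omega\|_1^2|\hat F(\omega)|\,d\omega\lesssim\eta^{-r/2}\|F\|_{W^{2,2}}+\eta^{s-2-r/2}\|F\|_{W^{s,2}}\lesssim\eta^{-(r+1)/2}.
$$

We finish as in [20]. Normalize $\hat F$ so that $F(x)=\int\cos(\langle\omega,x\rangle+\vartheta_\omega)|\hat F(\omega)|\,d\omega$. Let $z=\langle\omega,x\rangle/\|\omega\|_1\in[-1,1]$ and $\phi(z)=\cos(\|\omega\|_1z+\vartheta_\omega)$. Taylor's formula gives
$$
\phi(z)=\phi(0)+\phi'(0)z+\int_0^1\big[(z-t)_+\phi''(t)+(-z-t)_+\phi''(-t)\big]dt,
$$
with $|\phi''|\le\|\omega\|_1^2$. Integrating in $\omega$ yields the representation with $V=2\int\|\omega\|_1^2|\hat F|\,d\omega$. $\square$

### A.7 Proof of Proposition 3.5

The bounds (9), (11) and the total variation part of (10) need only bounded edge costs. For any vertex $u$, repeat Step 3 of Section A.1 with the single bag $B=[k]$. It shows that replacing $\mu_u$ by $\hat\mu_u$ raises the expected cost by at most $2\Delta\sum_{j\ne u}\mathbb E\,\mathsf{TV}(\tilde\pi_j,\mu_j)$.

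Let $p_{uj}=d\pi_{\{u,j\}}/d(\mu_u\otimes\mu_j)$. The density of $\tilde\pi_j$ with respect to $\mu_j$ is $n^{-1}\sum_lp_{uj}(X_{lu},\cdot)$, which has mean $1$. Hence
$$\mathbb E\,\mathsf{TV}(\tilde\pi_j,\mu_j)\le\Big(\frac1n\int p_{uj}\,d\pi\Big)^{1/2}.$$

We bound this integral by applying the covering argument of [7] to a minimum cut. Let $S$ attain $\kappa(u,j)$. It does not contain both $u$ and $j$, and the integral is symmetric in them, so assume $u\notin S$. Let $R$ be the component of $u$ in $\mathcal G-S$. Then $j\notin R$.

Under $\pi$, the conditional $\mu_u$-density of $x_u$ given $x_{[k]\setminus R}$ depends on the conditioning variables only through $x_S$. Call it $q(x_u\mid x_S)$. Its logarithm is $(2/\eta)$-Lipschitz in each coordinate of $x_S$. Covering the range of $x_S$ by cubes of side at most $\eta$ gives
$$
\int p_{uj}\,d\pi\le\int\sup_{x_S}q(x_u\mid x_S)\,d\mu_u\le e^{2d_\star}(3/\eta)^{d_\star}.
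$$
Sum over $u$ and $j$ and use (11) to obtain the bound. Finally, an unconstrained ReLU network of width $n$ interpolates arbitrary values at $n$ distinct points, so the neural estimator equals $\mathsf M(\hat{\boldsymbol\mu})$. $\square$
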